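# Optimal Kernel PCA with Randomized Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized kernel answers each call with a fresh unbiased estimate of a kernel value, possibly a single bit. We determine, up to logarithmic factors, how many calls Kernel PCA needs. If the noise level is $\sigma$ and the data have $d\le 1/\lambda$ degrees of freedom at threshold $\lambda$, then estimating all eigenvalues above $\lambda$ to within $\epsilon$ takes $\widetilde\Theta((1+\sigma^2d)/\epsilon^2)$ calls. The algorithm is non-adaptive, while the lower bound holds against adaptive algorithms and for the top eigenvalue alone. The method also recovers the feature extractors. On $m$ training points, $\widetilde O(1/\lambda^2)$ random bits per point reproduce exact Kernel PCA to within its own worst-case sampling error, which decays as $m^{-1/2}$.

## 1 Introduction

Kernel PCA [17] extracts nonlinear features from $m$ training points by diagonalizing their $m\times m$ Gram matrix $K$. To avoid forming $K$, Achlioptas, McSherry and Schölkopf [1] proposed keeping a random subset of its entries and rounding each to one bit. They observed that this replaces the kernel by a *randomized kernel*, correct only in expectation, and suggested studying such kernels in general. This raises a basic question: how many calls to a randomized kernel does Kernel PCA need?

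The analysis in [1] bounds the spectral norm of the error in $K$. With $s$ bits per row, the resulting guarantee for the eigenvalues of $K/m$ is of order $s^{-1/2}$. It does not improve with $m$, and matching the statistical error $m^{-1/2}$ takes order $m^2$ calls. If one first subsamples $\widetilde O(\epsilon^{-2})$ points, in the manner of [3], accuracy $\epsilon$ costs $\widetilde O(\epsilon^{-4})$ calls.

Later work improves on this under stronger assumptions. With exact kernel values, Nyström methods [2, 18, 22] apply, and the best bound we know for the whole spectrum is $\widetilde O(\epsilon^{-3})$ entries [4, 19], against a lower bound of $\Omega(\epsilon^{-2})$. For noisy entries, it is known that *asymmetric* noise moves eigenvalues much less than its norm suggests [5, 6]. Those results concern low-rank incoherent matrices, whereas a Gram matrix may have full rank and eigenvalues at every scale.

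We answer the question for arbitrary bounded kernels. Let $\sigma$ be the noise level and $d\le1/\lambda$ the degrees of freedom at threshold $\lambda$, both defined in Section 2. The number of calls needed to estimate every eigenvalue above $\lambda$ to within $\epsilon$ is

$$\widetilde\Theta\left(\frac{1+\sigma^2 d}{\epsilon^2}\right).$$

In particular, the whole spectrum costs $\widetilde\Theta(\epsilon^{-3})$ one-bit calls in the worst case. Noise with $\sigma^2\le\epsilon$ is free: it allows $\widetilde O(\epsilon^{-2})$ calls, fewer than the bound above for exact entries. For feature extractors, we show that a number of calls per point that grows only polylogarithmically with $m$ gives error $O(m^{-1/2})$ at all test points simultaneously, for a fixed threshold and eigengap.

Our algorithm never approximates $K$ to the final accuracy. It builds a coarse low-rank approximation, samples the residual, and sums a perturbation series using fresh samples for every factor (Sections 3–5). Subtracting a low-rank part to reduce variance is a familiar device [15], and removing bias through independence is the lesson of [5, 6]. The series is that of the Feshbach–Schur map [11].

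The lower bound (Section 6) uses a spiked Gaussian matrix, as do sketching lower bounds [13]. An adaptive lower bound for exact entries, with error relative to the Frobenius norm, appears in [14]. Here we must handle algorithms that also choose adaptively how precisely to learn each entry.

## 2 Kernel PCA and Randomized Kernels

Let $k$ be a positive definite kernel with $k(x,x)\le1$. Let $\phi$ be its feature map into the reproducing kernel Hilbert space $\mathcal H$, so that $f(x)=\langle f,\phi(x)\rangle$. Kernel PCA seeks the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $f_1,f_2,\dots$ of $C=\mathbf E\,\phi(x)\otimes\phi(x)$, down to a threshold $\lambda\le1$.

We identify a training set $x_1,\dots,x_m$ with the uniform distribution on it. Define $\Phi:\mathcal H\to\mathbb R^m$ by $(\Phi f)_i=f(x_i)/\sqrt m$. Then $C=\Phi^*\Phi$ has the same nonzero eigenvalues as

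$$A=\Phi\Phi^*=K/m .$$

Restricting to the span of the data, we treat $\Phi$ as a matrix with at most $m$ columns.

The (maximal) *degrees of freedom* [2] are

$$d(\lambda)=\sup_x\,\langle\phi(x),(C+\lambda)^{-1}\phi(x)\rangle\le1/\lambda ,$$

where $x$ ranges over the support of the data. The algorithm is given a number $d\in[1,1/\lambda]$ with $d(\lambda)\le d$. The choice $d=1/\lambda$ is always valid.

A *randomized kernel with noise level $\sigma$* returns $\widehat k(x,y)=k(x,y)+\xi$, where $\xi$ is independent across calls and $\mathbf E e^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$. The *one-bit kernel* of [1] returns $\pm1$ with mean $k(x,y)$ and has $\sigma=1$. Unbiased rounding to a grid of spacing $2\sigma$ has noise level $\sigma$. An algorithm may draw data points freely, but learns about them only through $\widehat k$.

Throughout, $\|\cdot\|$ is the operator norm and $X_i$ is row $i$ of $X$. We use the following form of the matrix Bernstein inequality.

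**Theorem 1 (Tropp [21, Theorems 1.6 and 6.2])** *Let $(Z_l,\xi_l)$ be independent pairs. Suppose $Z_l$ is an $n_1\times n_2$ matrix with $\|Z_l\|\le h$ and, given $Z_l$, the scalar $\xi_l$ is centered and $\sigma$-sub-Gaussian. Let $v$ bound the norms of $\sum\mathbf EZ_lZ_l^T$ and $\sum\mathbf EZ_l^TZ_l$. With probability at least $1-2(n_1+n_2)e^{-L}$,*

$$\Big\|\sum_l(Z_l-\mathbf EZ_l)\Big\|=O(\sqrt{vL}+hL),\qquad\Big\|\sum_l\xi_lZ_l\Big\|=\sigma\cdot O(\sqrt{vL}+hL).$$

## 3 Sampling the Residual of a Gram Matrix

Fix a training set, an accuracy $\epsilon\le\lambda$ and a failure probability $\delta\le1/2$. Put

$$\rho=\lambda/100,\qquad\tau=\rho/34,\qquad d'=d\lambda/\tau,\qquad\mu=\sqrt{d'/m},$$

and let $L$ be a large constant times $\log(m/(\epsilon\delta))$. Repeating all points equally often does not change $C$, so we may assume $m\ge d'$, that is, $\mu\le1$. This adds only $O(d)$ points. Since $d(\tau)\le d'$,

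$$|(\Phi f)_i|\le\mu\,\|(C+\tau)^{1/2}f\|\qquad\text{for all } f \text{ and } i.\tag{1}$$

Below, "with high probability" refers to applications of Theorem 1 with this $L$. We make $O(mL^2)$ of them, so all succeed with probability at least $1-\delta$.

Entrywise sampling works best against matrices whose rows are all short. For $X$ with $m$ rows, define

$$\|X\|_\mu=\max\Big\{\|X\|,\ \mu^{-1}\max_i\|X_i\|\Big\}.$$

Note that $\|XY\|_\mu\le\|X\|_\mu\|Y\|$.

Our first step is a Nyström approximation whose error is small compared with $\lambda$, though not with $\epsilon$.

**Lemma 2** *With $O(L^3m(d+\sigma^2/\lambda^2))$ non-adaptive calls one can find a matrix $V$ with orthonormal columns and a diagonal matrix $\Lambda$ such that, with high probability, $R=A-V\Lambda V^T$ satisfies*

$$\|V\|_\mu\le2,\qquad\|R\|_\mu\le\rho,\qquad\max_{i,j}|R_{ij}|\le\rho\mu^2 .$$

*Proof:* Draw $r=\Theta(d'L)$ uniformly random training points, with a large constant, and let $S$ be the analogue of $\Phi$ for them. Apply Theorem 1 to $(C+\tau)^{-1/2}S^*S(C+\tau)^{-1/2}$, with $h=v=d'/r$. This gives $C+\tau\preceq2(S^*S+\tau)$. Put

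$$G=SS^*+\tau,\qquad\Psi=\Phi(S^*S+\tau)^{-1/2},\qquad Q=\Phi S^*G^{-1}=\Psi(S^*S+\tau)^{-1/2}S^* .$$

By (1), $\|Q\|_\mu\le\|\Psi\|_\mu\le\sqrt2$. Also $A-QGQ^T=\tau\Psi\Psi^*$.

The entries of $\Phi S^*$ and $SS^*$ are scaled kernel values. Estimate each by averaging $q=\Theta(1+L\sigma^2/(\tau^2d'))$ calls, keeping the second matrix symmetric. This uses at most $(m+r)rq$ calls, which is within the budget. Let $E_1$ and $E_2$ be the two error matrices.

Theorem 1 applies to both with $v=1/(qd')$ and $h=1/(qd'\sqrt L)$. It applies to each row of $E_1/\mu$ with the same parameters. Hence $\|E_1\|_\mu$ and $\|E_2\|$ are $O(\sigma\sqrt{L/(qd')})$, and so are at most $\tau/2$.

Let $\widehat G=G+E_2\succeq SS^*+\tau/2$, and compute $B=(\Phi S^*+E_1)\widehat G^{-1/2}$. With $E_3=E_1-QE_2$ we have $\Phi S^*+E_1=Q\widehat G+E_3$ and $\|E_3\|_\mu\le1.21\tau$. Therefore

$$A-BB^T=\tau\Psi\Psi^*-QE_2Q^T-QE_3^T-E_3Q^T-E_3\widehat G^{-1}E_3^T .$$

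Each term has the form $XMY^T$, and the five products $\|X\|_\mu\|M\|\|Y\|_\mu$ sum to at most $10\tau$. So $\|A-BB^T\|_\mu\le10\tau$, and the entries of $A-BB^T$ are at most $10\tau\mu^2$ in magnitude.

Next take $y\in\mathbb R^r$, and let $w=\widehat G^{-1/2}y$ and $f=S^*w$. Then $By=\Phi f+E_1w$, where $\|f\|\le\|y\|$ and $\|E_1w\|_\mu\le\sqrt{\tau/2}\,\|y\|$. By (1),

$$(By)_i^2\le\mu^2\big(\|By\|+(1+\sqrt2)\sqrt\tau\|y\|\big)^2\le2\mu^2\big(\|By\|^2+6\tau\|y\|^2\big).$$

Since $y$ is arbitrary, the diagonal entries of $\Omega=BB^T(BB^T+6\tau)^{-1}$ are at most $2\mu^2$.

Let $V\Lambda V^T$ be the part of $BB^T$ with eigenvalues at least $6\tau$. Then $VV^T\preceq2\Omega$, so $\|V\|_\mu\le2$. The discarded part is positive semidefinite, has norm at most $6\tau$, and is dominated by $12\tau\Omega$. Its entries are thus at most $24\tau\mu^2$, and its rows have length at most $12\tau\mu$. Adding these bounds to those for $A-BB^T$ completes the proof. $\square$

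From now on we condition on this outcome. Note that $V$ has at most $4d'$ columns. Let $P=I-VV^T$. Then

$$\|PX\|_\mu\le3\|X\|_\mu\quad\text{for all }X,\qquad\|P\Phi\|_\mu\le3\sqrt\rho .\tag{2}$$

The first bound follows from $\|V\|_\mu\le 2$. For the second, $P\Phi\Phi^*P=PRP$ has norm at most $\rho$ and diagonal entries at most $(1+4+4)\rho\mu^2$.

We now apply the sampling idea of [1] to $R$. Draw $ms$ independent uniform pairs $(i,j)$, call $\widehat k$ once for each, and set

$$\widehat R=\frac1s\sum_{(i,j)}\Big(\widehat k(x_i,x_j)-m(V\Lambda V^T)_{ij}\Big)e_ie_j^T .\tag{3}$$

Then $\mathbf E\widehat R=R$. The next lemma says that, between two fixed matrices with short rows, the error is smaller by a factor $\mu$ than its norm suggests. Let $\epsilon_0$ be a sufficiently small constant times $\epsilon$.

**Lemma 3** *There is a choice of $s$ with $ms=O\big(L(d+\sigma^2/\lambda^2)(m+d\lambda^2/\epsilon^2)\big)$ for which the following holds. Let $H=\widehat R-R$, and fix matrices $X,Y$ with $m$ rows and at most $m$ columns. With high probability,*

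$$\|H\|\le\rho,\qquad\|HY\|_\mu\le\rho\|Y\|_\mu,\qquad\|X^THY\|\le\epsilon_0\|X\|_\mu\|Y\|_\mu .$$

*Proof:* Normalize $\|X\|_\mu=\|Y\|_\mu=1$ and take $s\ge Ld'$. A sampled pair contributes $(mR_{ij}+\xi)X_i^TY_j/s$ to $X^T\widehat RY$. For the terms containing $R_{ij}$,

$$\sum_l\mathbf EZ_lZ_l^T=\frac ms\sum_{i,j}R_{ij}^2\|Y_j\|^2X_i^TX_i\preceq\frac{\rho^2d'\mu^2}{s}I .$$

The same bound holds on the other side, and $h=\rho d'\mu^2/s$. For the terms containing $\xi$ we may take $v=h=\mu^2/s$. Theorem 1 gives $\|X^THY\|\le\mu\nu$, where

$$\nu=O\Big(\sqrt{L(\rho^2d'+\sigma^2)/s}\Big).$$

The same calculation with $X=Y=I$, whose rows have length 1 instead of $\mu$, gives $\|H\|\le\nu$.

For a single row $H_iY$, bound $v$ by $\sum\mathbf E\|Z_l\|^2$. This gives the same two values of $v$ as above, with $h=\rho d'\mu/s$ and $h=\mu/s$ respectively. Hence $\|H_iY\|\le\mu\nu$.

Finally, choose $s$ so that $\nu\le\min\{\rho,\epsilon_0/\mu\}$. $\square$

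## 4 Extracting Eigenvalues and Features

It is tempting to diagonalize a symmetrized $V\Lambda V^T+\widehat R$. However, the square of a symmetric error matrix has nonzero mean, and this biases the eigenvalues. We instead express them through products of $R$, and estimate every factor independently.

For $t\ge0$ define

$$W_t=(PR)^tV,\qquad M_t=V^TRW_t,\qquad\mathcal M(z)=\Lambda+\sum_{t\ge0}M_tz^{-t}.$$

The matrices $M_t$ are symmetric. For $z\ge\lambda$, the matrix $A-z$ is negative definite on the range of $P$, because $PAP=PRP$. Expanding the inverse of this block in a Neumann series shows that its Schur complement is $\mathcal M(z)-z$. By Sylvester's law of inertia,

$$A\text{ and }\mathcal M(z)\text{ have equally many eigenvalues in }[z,\infty).\tag{4}$$

This suggests the following algorithm, with $T=\lceil\log_6(\lambda/\epsilon_0)\rceil$.

> **Resampled Kernel PCA**$(\widehat k,\lambda,\epsilon,d)$
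>
> 1. Compute $V,\Lambda$ as in Lemma 2, and let $\widehat W_0=V$.
> 2. For $t=0,\dots,T$:
>    - (a) Draw a fresh copy $\widehat R_t$ of (3).
>    - (b) Let $\widehat M_t$ be the symmetric part of $V^T\widehat R_t\widehat W_t$.
>    - (c) If $t<T$, let $\widehat W_{t+1}=P\widehat R_t\widehat W_t$.
> 3. Let $\widehat{\mathcal M}(z)=\Lambda+\sum_{t\le T}\widehat M_tz^{-t}$. Find every $z\ge\lambda$ for which $\widehat{\mathcal M}(z)-z$ is singular. For each, take a basis of the null space that is orthonormal with respect to $I-\widehat{\mathcal M}'(z)$.
> 4. List these vectors as the columns of $Y$, with their values $\widehat\lambda_1\ge\dots\ge\widehat\lambda_\ell$ on the diagonal of $Z$. Let $\widehat U=\sum_{t\le T}\widehat W_tYZ^{-t}$.
> 5. Return the values $\widehat\lambda_n$ and the functions $\widehat f_n=(m\widehat\lambda_n)^{-1/2}\sum_i\widehat U_{in}\,k(x_i,\cdot)$.

Step 3 is an ordinary eigenvalue problem for a companion matrix of order $O(dL)$. Apart from eigenproblems of this order, the arithmetic cost is $\widetilde O(d)$ per call.

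Put $\widehat\lambda_n=\lambda$ for $n>\ell$, and let $F:\mathbb R^\ell\to\mathcal H$ have columns $\widehat f_1,\dots,\widehat f_\ell$.

**Theorem 4** *The algorithm makes*

$$O\Big(L^3\Big(d+\frac{\sigma^2}{\lambda^2}\Big)\Big(m+\frac{d\lambda^2}{\epsilon^2}\Big)\Big)$$

*non-adaptive calls. With probability at least $1-\delta$:*

1. *$|\widehat\lambda_n-\max\{\lambda_n,\lambda\}|\le\epsilon$ for every $n$.*
2. *$\|F^*F-I\|\le\epsilon/\lambda$.*
3. *Let $\mathcal I$ be any interval and $0<b\le\lambda$. Let $F_{\mathcal I}$ consist of the columns with $\widehat\lambda_n\in\mathcal I$. Let $\Pi$ project onto the eigenspaces of $C$ whose eigenvalues are at distance at least $b$ from $\mathcal I$. Then $\|\Pi F_{\mathcal I}\|\le\epsilon/b$.*

*Proof:* The number of calls follows from Lemmas 2 and 3. Put $\kappa=6\rho\le\lambda/16$ and $H_t=\widehat R_t-R$.

*The coefficients.* Since $H_t$ is independent of $\widehat W_t$, Lemma 3 and (2) give by induction

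$$\|\widehat W_t\|\le(2\rho)^t,\qquad\|\widehat W_t\|_\mu\le2\kappa^t,\qquad\|\widehat M_t\|\le\kappa^{t+1}.$$

Telescoping,

$$\widehat W_t-W_t=\sum_{a<t}(PR)^{t-1-a}PH_a\widehat W_a .$$

Let $X$ be $RV$ or $P\Phi$. The matrices $P(RP)^jX$ do not depend on step 2, and $\|P(RP)^jX\|_\mu\le3\rho^j\|X\|_\mu$. Applying Lemma 3 to each summand gives, for $t\ge1$,

$$\|X^T(\widehat W_t-W_t)\|\le8\epsilon_0\kappa^{t-1}\|X\|_\mu .\tag{5}$$

Now $\widehat M_t-M_t$ is the symmetric part of $V^TH_t\widehat W_t+(RV)^T(\widehat W_t-W_t)$. Hence

$$\|\widehat M_t-M_t\|\le6\epsilon_0\kappa^t .\tag{6}$$

For $t>T$ set $\widehat W_t=0$ and $\widehat M_t=0$. Since $\|W_t\|\le\rho^t$ and $\|M_t\|\le\rho^{t+1}$, the choice of $T$ keeps (5) and (6) valid.

*The eigenvalues.* On $[\lambda,\infty)$, the derivatives of $\mathcal M$ and $\widehat{\mathcal M}$ have norm at most $\sum_tt\,16^{-t-1}=1/225$. In particular, the inner product in step 3 is positive definite. By (6), $\|\mathcal M(z)-\widehat{\mathcal M}(z)\|\le7\epsilon_0$.

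Let $g_n(z)$ and $\widehat g_n(z)$ be the $n$th largest eigenvalues of $\mathcal M(z)-z$ and $\widehat{\mathcal M}(z)-z$. By Weyl's inequality, both are continuous, both decrease with slope at most $-1/2$, and they differ by at most $7\epsilon_0$. The least $z\ge\lambda$ with $g_n(z)\le0$ is $\max\{\lambda_n,\lambda\}$, by (4). The least $z\ge\lambda$ with $\widehat g_n(z)\le0$ is $\widehat\lambda_n$. These two points therefore differ by at most $14\epsilon_0$. If $n$ exceeds the number of columns of $V$, then $\lambda_n\le\rho$ and $\widehat\lambda_n=\lambda$. This proves claim 1.

*An exact orthogonality relation.* Suppose $\widehat{\mathcal M}(z)y=zy$ and $\widehat{\mathcal M}(z')y'=z'y'$ with $z\ne z'$. By symmetry, as in [9],

$$y^T\big(\widehat{\mathcal M}(z)-\widehat{\mathcal M}(z')\big)y'=(z-z')\,y^Ty' .$$

Dividing by $z-z'$, and using the normalization of step 3 for equal values, we obtain

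$$Y^TY+\sum_{a,b\ge1}Z^{-a}Y^T\widehat M_{a+b-1}YZ^{-b}=I .\tag{7}$$

The double sum has norm at most $\|Y\|^2/225$, so $\|Y\|^2\le225/224$.

Let $U=\sum_{t\ge0}W_tYZ^{-t}$. For $a,b\ge1$ we have $W_0^TW_a=0$ and $W_a^TW_b=M_{a+b-1}$. Thus $U^TU$ is the left side of (7) with $M$ in place of $\widehat M$. By (6),

$$\|U^TU-I\|=O(\epsilon_0/\lambda).\tag{8}$$

Moreover, $V^TU=Y$, $RW_t=VM_t+W_{t+1}$, and $YZ=\Lambda Y+\sum_t\widehat M_tYZ^{-t}$. These identities give

$$AU-UZ=V\sum_{t\ge0}(M_t-\widehat M_t)YZ^{-t},\qquad\|AU-UZ\|\le7\epsilon_0 .\tag{9}$$

*The features.* We have $F=\Phi^*\widehat UZ^{-1/2}$. Let $F^0=\Phi^*UZ^{-1/2}$. The columns of $\widehat U-U$ lie in the range of $P$, so (5) with $X=P\Phi$, together with (2), gives

$$\|F-F^0\|=O(\epsilon_0/\lambda).\tag{10}$$

The matrix $E=A^{1/2}U-UZ^{1/2}$ solves $A^{1/2}E+EZ^{1/2}=AU-UZ$. Hence

$$E=\int_0^\infty e^{-uA^{1/2}}(AU-UZ)e^{-uZ^{1/2}}du,\qquad\|E\|\le7\epsilon_0/\sqrt\lambda .$$

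So $\overline U=A^{1/2}UZ^{-1/2}$ is within $7\epsilon_0/\lambda$ of $U$. Since $(F^0)^*F^0=\overline U^T\overline U$, claim 2 follows from (8) and (10).

For claim 3, let $\Pi'$ be the corresponding spectral projector of $A$. Then $\Phi\Pi\Phi^*=A\Pi'$, so $\|\Pi F^0_{\mathcal I}\|=\|\Pi'\overline U_{\mathcal I}\|$. We finish as Davis and Kahan do [8]. Let $[c-w,c+w]$ be the convex hull of the values $\widehat\lambda_n\in\mathcal I$. By (9),

$$(w+b)\|\Pi'U_{\mathcal I}\|\le\|(A-c)\Pi'U_{\mathcal I}\|\le w\|\Pi'U_{\mathcal I}\|+7\epsilon_0 .$$

Therefore $\|\Pi F_{\mathcal I}\|\le7\epsilon_0/b+O(\epsilon_0/\lambda)\le\epsilon/b$. $\square$

The proof does not require $\widehat U$ to be within $\epsilon/\lambda$ of $U$. The noise in the expansion coefficients averages out when the expansion is formed. Since the result is an error bound in $\mathcal H$, it controls every test point.

**Corollary 5** *Suppose $\lambda_i,\dots,\lambda_j$ exceed $\lambda+\epsilon$ and lie at distance at least $g$ from the other eigenvalues of $C$, where $2\epsilon\le g\le\lambda$. Let $f(x)=(f_i(x),\dots,f_j(x))$ and define $\widehat f(x)$ likewise. On the event of Theorem 4, there is an orthogonal matrix $\mathcal O$ such that*

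$$\sup_x\|\widehat f(x)-\mathcal Of(x)\|=O(\epsilon/g).$$

*Proof:* Apply claim 3 with $\mathcal I=[\lambda_j-\epsilon,\lambda_i+\epsilon]$ and $b=g/2$. Up to an operator of norm $2\epsilon/g$, we have $[\widehat f_i,\dots,\widehat f_j]=[f_i,\dots,f_j]B$ for a square matrix $B$. By claim 2, $\|B^TB-I\|=O(\epsilon/g)$, so $B$ is within $O(\epsilon/g)$ of its orthogonal polar factor. Take inner products with $\phi(x)$. $\square$

Now set $\epsilon=\lambda\sqrt{d/m}$, for $m\ge d$. Exact Kernel PCA on $m$ random points can itself incur this error. For example, take $d$ equally likely clusters, with kernel value $\lambda d$ within clusters and $0$ across them. The empirical eigenvalues then fluctuate by about $\lambda\sqrt{d/m}$. Theorem 4 reaches this accuracy with $\widetilde O(d+\sigma^2/\lambda^2)$ calls per point.

The features can also be evaluated with $\widehat k$ alone. For uniform $i$, the variable $\sqrt{m/\widehat\lambda_n}\,\widehat U_{in}\widehat k(x_i,x)$ has mean $\widehat f_n(x)$. Its variance is $O((1+\sigma^2)/\widehat\lambda_n)$, independently of $m$, because $\|\widehat U\|=O(1)$.

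## 5 Sampling the Training Points

We next remove the dependence on $m$. Large eigenvalues need many points but few calls per point, while small eigenvalues need the reverse. We therefore use a separate sample at each scale.

**Theorem 6** *Let $0<\epsilon\le\lambda\le1$. For every kernel and data distribution with $d(\lambda)\le d$, a non-adaptive algorithm making*

$$O\Big(\frac{1+\sigma^2d}{\epsilon^2}\log^5\frac1{\epsilon\delta}\Big)$$

*calls estimates $\max\{\lambda_n,\lambda\}$ to within $\epsilon$ for all $n$, with probability at least $1-\delta$.*

*Proof:* After rescaling $\epsilon$, it suffices to assume $\epsilon\le\lambda/10$ and achieve error $8\epsilon$. Here $L=\Theta(\log(1/(\epsilon\delta)))$.

For each $\theta\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\theta\le1$, put $d_\theta=\min\{d,1/\theta\}\ge d(\theta)$. Draw $m_\theta=\Theta(Ld_\theta\theta^2/\epsilon^2)$ points, and let $C_\theta$ be their covariance operator.

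The first bound of Theorem 1 holds for self-adjoint operators on a Hilbert space, with the dimension replaced by $O(1+\operatorname{tr}(\sum\mathbf EZ_l^2)/v)$ [16]. Apply it to $(C+\theta)^{-1/2}C_\theta(C+\theta)^{-1/2}$. We have $h=v=d_\theta/m_\theta$, and the trace ratio is at most $d_\theta$. This gives

$$(1-\epsilon/\theta)(C+\theta)\preceq C_\theta+\theta\preceq(1+\epsilon/\theta)(C+\theta).$$

In particular, the sample has at most $\min\{2d_\theta,1/\theta\}$ degrees of freedom at $\theta$. Run Theorem 4 on it with threshold $\theta$. The number of calls is

$$O\big(L^4(d_\theta^2\theta^2+\sigma^2d_\theta)/\epsilon^2\big)=O\big(L^4(1+\sigma^2d)/\epsilon^2\big),$$

and the outputs $z_n^\theta$ satisfy

$$|z_n^\theta-\max\{\lambda_n,\theta\}|\le\epsilon(2+\lambda_n/\theta).\tag{11}$$

There are $O(L)$ scales, and we take a union bound over them.

For each $n$, return $z_n^\theta$ for the largest $\theta$ with $z_n^\theta\ge2\theta$, or for $\theta=\lambda$ if there is none. By (11), this test passes when $\lambda_n\ge3\theta$ and fails when $\lambda_n\le\theta$. So the selected scale satisfies $\lambda_n<6\theta$ and $\max\{\lambda_n,\theta\}=\max\{\lambda_n,\lambda\}$. The error is at most $8\epsilon$. $\square$

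Taking $\lambda=\epsilon$ and $d=1/\epsilon$ gives the whole spectrum from $\widetilde O(\epsilon^{-2}+\sigma^2\epsilon^{-3})$ calls. Smooth kernels are cheaper. For a translation-invariant kernel and uniform data on a torus, symmetry gives $d(\lambda)=\sum_n\lambda_n/(\lambda_n+\lambda)$. If the eigenvalues decay exponentially, the whole spectrum costs $\widetilde O(\epsilon^{-2})$ bits, about as much as estimating one kernel value.

## 6 A Matching Lower Bound

An adaptive algorithm could probe many entries lightly and concentrate its calls on those that look informative. We show that this saves at most logarithmic factors. The tool is a covariance bound for Ising measures, obtained by applying the Poincaré inequality of [12] to linear functions.

**Theorem 7 (Eldan, Koehler and Zeitouni [12])** *Let $v\in\{\pm1\}^D$ have law proportional to $\exp(v^TJv/2)$, where $J\succeq0$ and $\|J\|<1$. Then $\|\mathbf Evv^T\|\le1/(1-\|J\|)$.*

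**Theorem 8** *There is an absolute constant $d_0$ such that the following holds for $d_0\le d\le1/\lambda$ and $\epsilon\le\lambda/1000$. Suppose an adaptive algorithm estimates $\lambda_1$ to within $\epsilon$, with probability $2/3$, whenever $\lambda_1\ge\lambda$ and $d(\lambda)\le d$. Then its worst-case number of calls is*

$$N=\Omega\Big(\frac{1+\sigma^2d/\log d}{\epsilon^2}\Big).$$

*This holds for Gaussian noise of variance $\sigma^2$, and for the one-bit kernel with $\sigma=1$.*

*Proof:* For the term $\epsilon^{-2}$, take two orthonormal feature vectors, the first with probability either $1/2$ or $1/2+3\epsilon$. Then $d(\lambda)\le3$ and $\lambda_1$ equals this probability. The calls involve at most $2N$ sampled points, so $N=\Omega(\epsilon^{-2})$.

For the other term we first treat Gaussian noise. Asymptotic notation refers to $d\to\infty$.

*The instance.* Let $D=\lfloor d/5001\rfloor$, $n=5000D$ and $m=n+D$. Let $Y=W+S$, where $W$ is an $n\times D$ standard Gaussian matrix. Under $\Pr_0$, let $S=0$. Under $\Pr_1$, let

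$$S=uv^T/\sqrt{8D},$$

with independent $u\sim N(0,I_n)$ and uniform $v\in\{\pm1\}^D$. The data are uniform on $m$ points, whose identities may be disclosed, and

$$A=\frac Km=\lambda I+\frac{3\epsilon}{\sqrt D}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$

We use the standard fact [7] that, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.

With probability $1-o(1)$, we have $\|Y\|\le73\sqrt D$ under $\Pr_0$, and $74\sqrt D\le\|Y\|\le142\sqrt D$ under $\Pr_1$. The lower bound holds because $Yv/\sqrt D\sim N(0,\frac98I_n)$. On these events $A\succeq\lambda I/2$, $K_{ii}=\lambda m\le1$, $\lambda_1\ge\lambda$ and $d(\lambda)\le m\le d$. The values of $\lambda_1$ under the two hypotheses are separated by $3\epsilon$.

The algorithm must therefore distinguish the hypotheses. Fix its internal randomness, and suppose it makes exactly $N$ calls, all to entries of $Y$; the other entries are known. Each call reveals an entry $Y_e$ plus Gaussian noise of variance $1/\eta$, where

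$$\eta=9\epsilon^2m^2/(D\sigma^2)=\Theta(\epsilon^2D/\sigma^2).$$

Let $\zeta$ be a small constant, and assume

$$N\eta\le\zeta^2D^2/\log D .\tag{12}$$

We show that the transcripts then satisfy $\mathrm{KL}(\Pr_1\|\Pr_0)=O(\zeta)+o(1)$. By Pinsker's inequality the algorithm fails, so (12) is false, as required. Expectations below are under $\Pr_1$.

*The transcript.* If entry $e$ has been called $t$ times, with answers summing to $y$, put

$$\gamma_e=\frac{\eta t}{1+\eta t},\qquad G_e=\frac{\eta y}{1+\eta t}.$$

Then $\gamma_e\le1$ and $\sum_e\gamma_e\le N\eta$. Given $S$ and the past, $Y_e\sim N(G_e+(1-\gamma_e)S_e,\,1-\gamma_e)$. It follows that a call which increases $\gamma_e$ by $\Delta$ changes $G_e$ by a conditionally $N(\Delta S_e,\Delta)$ increment. This increment determines the answer. The same is true if $Y_e$ is revealed exactly, with $\gamma_e$ becoming $1$ and $G_e$ becoming $Y_e$. Hence the likelihood of $S$, relative to $S=0$, is

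$$\exp\sum_e\big(S_eG_e-\tfrac12\gamma_eS_e^2\big).\tag{13}$$

*From detection to estimation.* We bound the divergence through posterior means, in the spirit of [10]. Consider one call, to entry $e$, and let $S,S'$ be independent draws from the current posterior. The conditional KL divergence of the answer is at most its $\chi^2$ divergence, which is

$$\mathbf E\big[e^{\Delta S_eS'_e}\mid\text{past}\big]-1\le\Delta\,\mathbf E[S_e\mid\text{past}]^2+\Delta\,\mathbf E\big[S_e^4e^{S_e^2}\mid\text{past}\big].$$

Here we used $e^x-1\le x+x^2e^{|x|}/2$, the bound $|S_eS_e'|\le(S_e^2+S_e'^2)/2$, and $\Delta\le1$.

Sum over calls and take expectations. By Cauchy–Schwarz and (12), the second terms contribute

$$\mathbf E\sum_e\gamma_eS_e^4e^{S_e^2}\le\sqrt{N\eta}\cdot\sqrt{nD\cdot O(D^{-4})}=o(1).$$

For the first terms, the increments $\Delta$ of any one entry sum to at most 1. Also, the posterior mean of $S_e$ is a martingale, however the calls are chosen. Doob's $L^2$ maximal inequality now gives

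$$\mathrm{KL}(\Pr\nolimits_1\|\Pr\nolimits_0)\le4\,\mathbf E\big\|\mathbf E[S\mid\mathcal F]\big\|_F^2+o(1)\tag{14}$$

for any $\sigma$-field $\mathcal F$ containing the transcript.

*The posterior.* Call a row or column *heavy* if its values $\gamma_e$ sum to more than $\zeta D/\log D$, and *light* otherwise. Let $\mathcal R$ and $\mathcal C$ be the heavy rows and columns when the algorithm stops. By (12), each set has size at most $\zeta D$.

Reveal all entries of $Y$ in these rows and columns, update $G$ and $\gamma$, and let $\mathcal F$ be the extended transcript. Now $\sum_e\gamma_e=O(\zeta D^2)$. Since $G_e-\gamma_eS_e$ is a martingale given $S$, with second moment $\mathbf E\gamma_e$,

$$\mathbf E\|G\|_F^2\le2\,\mathbf E\sum_e\gamma_e+2\,\mathbf E\|S\|_F^2=O(\zeta D^2+D).\tag{15}$$

Let $B$ be diagonal with $B_{ii}=(1+\sum_j\gamma_{ij}/(8D))^{-1}$. By (13), given $\mathcal F$ and $v$, the vector $u$ is Gaussian with mean $BGv/\sqrt{8D}$. Integrating out $u$, the posterior of $v$ is proportional to $\exp(v^TJv/2)$, where

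$$J=\frac{G^TBG}{8D}.\qquad\text{Moreover,}\quad\mathbf E[S\mid\mathcal F]=\frac{BG\,\mathbf E[vv^T\mid\mathcal F]}{8D}.\tag{16}$$

*The matrix $J$ is nearly diagonal.* Write $o_\zeta(1)$ for a quantity that tends to zero with $\zeta$, uniformly for large $D$. There are $e^{o_\zeta(1)D}$ choices of $(\mathcal R,\mathcal C)$. By the singular value bound and a union bound, the following hold with probability $1-O(D^{-3})$:

- $\|W_{\mathcal R,:}\|\le(1+o_\zeta(1))\sqrt D$.
- Every singular value of $W_{\mathcal R^c,\mathcal C}$ is within $o_\zeta(1)\sqrt D$ of $\sqrt n$.
- $\|u\|\le2\sqrt n$ and $\|u_{\mathcal R}\|\le o_\zeta(1)\sqrt D$.

The last item bounds $\|S_{\mathcal R,:}\|$ and $\|S_{:,\mathcal C}\|$ by $o_\zeta(1)\sqrt D$. It also bounds the Frobenius norm of $(\gamma_eS_e)$ on $\mathcal R^c\times\mathcal C^c$ by $\sqrt\zeta\|u\|$.

It remains to bound the noise on this light block. Let $\Xi$ be the matrix sum of the centered increments of $G$, over those calls after which the row and column called are both still light. Whether a call qualifies is known before its answer. The symmetric dilation of $\Xi$ is thus a sum $\sum_tg_tX_t$, with predictable symmetric $X_t$ and conditionally standard Gaussian $g_t$. Also $\sum_tX_t^2\preceq(\zeta D/\log D)I$.

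For such a sum of $m\times m$ matrices with $\sum_tX_t^2\preceq wI$, the largest eigenvalue exceeds $x$ with probability at most $me^{-x^2/(2w)}$ [20, Theorem 2.3]. Hence $\|\Xi\|\le\sqrt{8\zeta D}$ with probability $1-O(D^{-3})$. On the light block $G_e=\Xi_e+\gamma_eS_e$, so $\|G_{\mathcal R^c,\mathcal C^c}\|\le o_\zeta(1)\sqrt D$.

The rows in $\mathcal R$ contribute a matrix of norm at most $(1+o_\zeta(1))D$ to $G^TBG$. The other rows have $B_{ii}=1-O(\zeta)$, so they contribute $nI_{\mathcal C}$ plus an error of norm $o_\zeta(1)D$. Here $I_{\mathcal C}$ is the coordinate projector onto $\mathcal C$. For small $\zeta$,

$$\Big\|J-\frac n{8D}I_{\mathcal C}\Big\|\le\frac18+o_\zeta(1)\le\frac14 .$$

Adding a diagonal matrix to $J$ does not change the law of $v$. So we may replace $J$ by a matrix between $0$ and $I/2$, and Theorem 7 gives $\|\mathbf E[vv^T\mid\mathcal F]\|\le2$.

By (15) and (16), this event contributes $O(\zeta)+o(1)$ to (14). By Cauchy–Schwarz and Jensen, its complement contributes at most $O\big((D^{-3}\,\mathbf E\|S\|_F^4)^{1/2}\big)=o(1)$. This proves the bound for Gaussian noise.

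*One-bit kernels.* Take the instance above with $\sigma^2=2/\pi$, and keep only the sign of each off-diagonal answer. The signs are exactly the one-bit kernel of the matrix $K'$ with off-diagonal entries

$$K'_e=\operatorname{erf}(\sqrt\pi K_e/2)=K_e+O(|K_e|^3).$$

We leave the known diagonal unchanged and simulate its calls directly.

With probability $1-o(1)$, all off-diagonal entries of $K$ are $O(\epsilon\sqrt{D\log D})$. Since $\epsilon\le1/D$, this gives $\|K'-K\|/m=o(\epsilon)$. So $K'$ is also a valid instance, and its top eigenvalues under the two hypotheses are separated by more than $2\epsilon$. A one-bit algorithm would therefore distinguish $\Pr_0$ from $\Pr_1$ with the same number of Gaussian calls. $\square$

By repeating the points of the hard instance, the term in $\sigma$ also applies to arbitrarily large training sets. At the accuracy $\epsilon=\lambda\sqrt{d/m}$ of Section 4, it requires $\Omega(\sigma^2/(\lambda^2\log d))$ calls per point. Thus the budget of $\widetilde O(1/\lambda^2)$ bits per point is also optimal.

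## 7 Conclusion

Theorems 6 and 8 show that randomizing the kernel multiplies the worst-case cost of finding the Kernel PCA spectrum by $1+\sigma^2d$, up to logarithmic factors. Adaptivity does not change this. Theorem 4 shows that the eigenvalues and feature extractors can be far more accurate than the sampled matrix from which they are computed.

We have not optimized the logarithms or constants. The lower bound concerns access to the kernel through an oracle, and the upper bounds need independent noise across calls. They do not cover a single random projection shared by all points, the third technique of [1], whose errors are correlated.

## References

[1] D. Achlioptas, F. McSherry, and B. Schölkopf, *Sampling techniques for kernel methods*, Advances in Neural Information Processing Systems 14, 2001.

[2] F. Bach, *Sharp analysis of low-rank kernel matrix approximations*, Conference on Learning Theory, 2013.

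[3] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray, *Sublinear time eigenvalue approximation via random sampling*, arXiv:2109.07647.

[4] R. Bhattacharjee, C. Musco, and D. Rutkowski, *Sublinear time eigenvector approximation via column sampling*, arXiv:2608.00840.

[5] C. Bordenave, S. Coste, and R. R. Nadakuditi, *Detection thresholds in very sparse matrix completion*, Foundations of Computational Mathematics **23** (2023).

[6] Y. Chen, C. Cheng, and J. Fan, *Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices*, Annals of Statistics **49** (2021).

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[8] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation III*, SIAM Journal on Numerical Analysis **7** (1970).

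[9] R. J. Duffin, *A minimax theory for overdamped networks*, Journal of Rational Mechanics and Analysis **4** (1955).

[10] T. E. Duncan, *On the calculation of mutual information*, SIAM Journal on Applied Mathematics **19** (1970).

[11] G. Dusson, I. M. Sigal, and B. Stamm, *The Feshbach–Schur map and perturbation theory*, Partial Differential Equations, Spectral Theory, and Mathematical Physics, EMS Press, 2021.

[12] R. Eldan, F. Koehler, and O. Zeitouni, *A spectral condition for spectral gap: fast mixing in high-temperature Ising models*, Probability Theory and Related Fields **182** (2022).

[13] Y. Li and D. P. Woodruff, *Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings*, APPROX/RANDOM, 2016.

[14] N. Menand, E. Waingarten, and D. P. Woodruff, *Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation*, arXiv:2612.02178.

[15] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: optimal stochastic trace estimation*, Symposium on Simplicity in Algorithms, 2021.

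[16] S. Minsker, *On some extensions of Bernstein's inequality for self-adjoint operators*, Statistics and Probability Letters **127** (2017).

[17] B. Schölkopf, A. J. Smola, and K.-R. Müller, *Nonlinear component analysis as a kernel eigenvalue problem*, Neural Computation **10** (1998).

[18] N. Sterge and B. Sriperumbudur, *Statistical optimality and computational efficiency of Nyström kernel PCA*, arXiv:2105.08875.

[19] W. Swartworth and D. P. Woodruff, *Tight sampling bounds for eigenvalue approximation*, arXiv:2411.03227.

[20] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electronic Communications in Probability **16** (2011).

[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics **12** (2012).

[22] C. K. I. Williams and M. Seeger, *Using the Nyström method to speed up kernel machines*, Advances in Neural Information Processing Systems 13, 2001.
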